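# A Coin-Flipping Proof of the Error Bound for RobustLDP Frequency Estimation under Manipulation Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—RobustLDP, due to Zhao et al. [1], estimates frequencies under *local differential privacy* (LDP) when an attacker rewrites the messages of $q$ out of $n$ users. Its main theorem bounds the expected $\ell_1$ error for every privacy budget $\epsilon$. The existing analysis uses large deviations of biased Bernoulli variables, which are awkward here because the protocol makes those variables dependent. We give a short proof that uses no tail bound. Write each user's partition of the alphabet as a table. A forged message replaces one row by another, and swapping cells between the two rows turns the attacker's gain into a sum of fair coin flips. This proves the theorem in all three privacy regimes, against attackers who see all messages before choosing whom to corrupt, and removes a factor $\sqrt{\ln n}$ in the large-$\epsilon$ regime. The same lemma gives the two mean estimation bounds of [1] when the corrupted set is fixed in advance. For an adaptively chosen set we prove them with a logarithmic loss, and show that some loss is necessary.**

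## 1. Introduction

Under local differential privacy, a server sees only randomized messages and must rescale them to recover population statistics. The rescaling also amplifies forged messages, so a few corrupted users can distort the estimate [2]. RobustLDP [1] limits this effect by giving each user a public random partition of an alphabet of size $d$ into $k$ equal groups. A message can only name a group. The main theorem of [1] (Theorem 1 there) shows that a suitable $k$ controls both the privacy noise and the damage from any attack.

**Existing Proofs.** The proof in [1] and the closest earlier argument, by Acharya, Sun and Zhang [3], follow the same route. They fix an attack and a test direction, and view the attacker's gain as a sum of $qd$ terms built from indicators of mean $1/k$. To obtain the right dependence on $k$, they need a Chernoff bound that is sensitive to this small mean. Such a bound has Gaussian form only in a limited range. In RobustLDP the indicators are also dependent, since group sizes are fixed.

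**Our Proposal.** We sum over pairs of symbols instead of single symbols. Match the $d/k$ symbols of the group that a user meant to report with those of the group reported in its place. For fixed group labels, each matched pair is equally likely to occur in either order. The gain is therefore a sum of at most $qd/k$ fair coins. The factor $1/k$ now comes from the *number* of coins, and the only concentration input is $\cosh t\le e^{t^2/2}$. Table 1 compares the arguments.

TABLE 1: Ingredients of the frequency estimation proofs.

| | Acharya et al. [3] | Zhao et al. [1] | This paper |
|---|---|---|---|
| Protocol | independent hashing, no privacy | RobustLDP | RobustLDP |
| Honest error | cited | exact variances, three cases | one squared distance |
| Gain of a fixed attack | two binomials | dependent biased indicators | fair coins |
| Inequality | multiplicative Chernoff | Chernoff and a relative entropy estimate | $\cosh t\le e^{t^2/2}$ |
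| Restricted deviation range | yes | yes | no |
| Passage from tails to expectation | yes | yes | no |

Our contributions are the following.

- We give a self-contained elementary proof of the main theorem of [1]. For $\epsilon>\ln d$, its manipulation term improves from $q\sqrt{\ln n}/n$ to $q/n$.
- We derive the $\ell_1$ and $\ell_2$ mean estimation bounds of [1] from the same lemma, for a corrupted set fixed in advance and with the order of clipping threshold used in the proof in [1].
- We extend these two bounds to adaptive corruption with a logarithmic factor, and show that they fail there without an extra factor.

**Roadmap.** Sections 2 and 3 give the model and review earlier proofs. Section 4 proves our only lemma. Sections 5, 6 and 7 treat the three tasks, and Sections 8 and 9 give related work and conclusions. The whole proof of the main error bound consists of Lemma 1 and Appendix A.

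## 2. Preliminaries

Throughout, $n,d\ge2$, $0\le q\le n$ and $\epsilon>0$. The symbol $\lesssim$ hides only absolute constants. We write $\mathbf e_l$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\mathbb I(\cdot)$ for an indicator, and $t_+=\max\{t,0\}$.

### 2.1. Local Differential Privacy

**Definition 1.** *A randomizer $Q$ is $\epsilon$-LDP if $\mathrm P(Q(x,s)\in O)\le e^\epsilon\,\mathrm P(Q(x',s)\in O)$ for all inputs $x,x'$, all output events $O$, and every value $s$ of the public information.*

Likelihood ratios multiply, so $k$ independent $(\epsilon/k)$-LDP reports together are $\epsilon$-LDP.

### 2.2. LDP Protocols

**$k$-Randomized Response (kRR).** Given a label in $[k]$, kRR keeps it with probability
$$p=\frac{e^\epsilon}{e^\epsilon+k-1},$$
and outputs each other label with probability $pe^{-\epsilon}$.

**Piecewise mechanism [4].** With budget $\epsilon/k$, this is an $(\epsilon/k)$-LDP randomizer that maps $t\in[-1,1]$ to a variable with mean $t$ and values in $[-C,C]$, where $C=(e^{\epsilon/(2k)}+1)/(e^{\epsilon/(2k)}-1)$. It appears only in $\ell_1$ mean estimation.

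## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

User $i$ holds a fixed input $x_i$, receives public random information, and computes a message $Y_i$. Different users have independent public and private randomness.

**Attacker's goals.** The attacker tries to make the estimation error large.

**Attacker's capabilities.** It corrupts a set $\mathcal C$ of at most $q$ users. The server receives $Z_i=Y_i$ for $i\notin\mathcal C$, and an arbitrary element $Z_i$ of the message space for $i\in\mathcal C$. A corrupted message may be left unchanged, so we take $|\mathcal C|=q$.

**Attacker's knowledge.** It sees all inputs, public information and honest messages. Corruption is *adaptive* if $\mathcal C$ may depend on these, and *fixed* if $\mathcal C$ is chosen before any randomness is drawn. In both cases the forged messages may depend on everything. For mean estimation we use the notation
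$$\rho=1\ \text{ (fixed corruption)},\qquad \rho=\sqrt{1+(\ln n)/k}\ \text{ (adaptive corruption)}.\tag{1}$$

### 3.2. Problem Formulation

**Frequency estimation.** Here $x_i\in[d]$, the target is $\mu=\frac1n\sum_i\mathbf e_{x_i}$, and the error is measured in $\ell_1$.

**$\ell_1$ and $\ell_2$ mean estimation.** Here $\mathbf x_i\in\mathbb R^d$ lies in the unit ball of the given norm, the target is $\mu=\frac1n\sum_i\mathbf x_i$, and the error is measured in that norm.

### 3.3. Existing Solutions

Both [3, Section 6.1] and [1, Appendix C] separate the honest error from the manipulation error, and bound the latter by a maximum over finitely many attacks and test directions. We keep these two reductions. What we replace is the probabilistic analysis that follows them.

**Drawbacks.** The argument of [3] concerns independent hashing without privacy, and its conclusion suppresses logarithmic factors. The argument of [1] needs additions in four places:

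- Its Chernoff step does not address the dependence between the indicators.
- Its estimate (58) is stated for $t\le1/(2k)$, but the resulting tail is used for all $t$.
- Its count (59) presumes $k\le n$.
- For $k=d$, its (57) and (60) leave a term of order $\sqrt{dq}/n$. This exceeds the claimed bound when $q=1$, $d=n$ is large, and $\epsilon\to\infty$.

The first two issues do not arise in our proof, and the last two take one line each.

## 4. Our Proposal

### 4.1. Intuitions

Let $d=9$ and $k=3$, and display a user's groups as the rows of a table:
$$\begin{array}{c|ccc}\text{row }1&4&9&2\\ \text{row }2&7&1&3\\ \text{row }3&5&8&6\end{array}$$
Suppose the attacker wants to promote $U=\{1,2,3\}$ and changes the report from row 1 to row 2. The three columns contribute $0$, $+1$ and $0$ to the count of $U$. The table with 9 and 1 exchanged is equally likely, and there the contributions are $0$, $-1$ and $0$. Every column can be flipped in this way without affecting the others. The attacker profits only by selecting the best of many sums of fair coins.

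### 4.2. General Framework

Call $G=b_1+\dots+b_L$ a *$v$-coin sum* if $\sum_t b_t^2\le v$ always holds, and negating any one $b_t$ leaves the joint law of $(b_1,\dots,b_L)$ unchanged. The following is the standard finite class lemma [5] in this language.

**Lemma 1.** *A $v$-coin sum $G$ satisfies $\mathbb E e^{\lambda G}\le e^{\lambda^2v/2}$ for all real $\lambda$. If $G_1,\dots,G_N$ are $v$-coin sums, with any dependence between them, then*
$$\mathbb E\max_jG_j\le\sqrt{2v\ln N}.$$

*Proof.* Multiplying the $b_t$ by independent fair signs preserves their joint law. Averaging over the signs gives $\mathbb Ee^{\lambda G}=\mathbb E\prod_t\cosh(\lambda b_t)\le e^{\lambda^2v/2}$. By Jensen's inequality,
$$e^{\lambda\,\mathbb E\max_jG_j}\le\sum_j\mathbb Ee^{\lambda G_j}\le Ne^{\lambda^2v/2}.$$
Take logarithms and set $\lambda=\sqrt{2(\ln N)/v}$. The cases $N=1$ and $v=0$ are trivial. ∎

## 5. Frequency Estimation

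### 5.1. Method Description

We restate Algorithm 1 of [1]. After choosing $k\ge2$, pad the alphabet with unused symbols to the next multiple of $k$ if necessary. In this subsection $d$ is the padded size, and $m=d/k$.

**Pre-defined information.** For each user $i$, write the symbols in uniformly random order into a $k\times m$ table $A_i$. Group $j$ is row $j$, and $\mathbf r_i(j)\in\{0,1\}^d$ is its indicator vector. The rows form a uniformly random partition into $k$ labeled groups of equal size, as in [1]. The order within a row is used only in the analysis.

**Local randomizer.** User $i$ applies kRR to the label of the row containing $x_i$, and obtains $Y_i\in[k]$.

**The aggregator.** The estimate is
$$\hat\mu=\frac1c\left(\frac1n\sum_{i=1}^n\mathbf r_i(Z_i)-a\mathbf 1\right),\tag{2}$$
where
$$a=\frac{m-p}{d-1},\qquad c=p-a=\frac d{d-1}\cdot\frac{k-1}k\cdot\frac{e^\epsilon-1}{e^\epsilon+k-1}.\tag{3}$$
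These are the constants (17) and (18) of [1].

### 5.2. Theoretical Analysis

**Theorem 1.** *(Privacy guarantee) The protocol is $\epsilon$-LDP.*

*(Performance guarantee) Take $k=2$ for $\epsilon<1$, any integer $k\in[e^\epsilon,2e^\epsilon]$ for $1\le\epsilon\le\ln d$, and $k=d$ for $\epsilon>\ln d$. For all inputs and every attacker that adaptively corrupts at most $q$ users,*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim\begin{cases}\dfrac d{\sqrt{n\epsilon^2}}+\dfrac{q\sqrt{d\ln n}}{n\epsilon}&\text{if }\epsilon<1,\\[3mm] \dfrac d{\sqrt{ne^\epsilon}}+\dfrac{q\sqrt{d\ln n}}{n\sqrt{e^\epsilon}}&\text{if }1\le\epsilon\le\ln d,\\[3mm] \dfrac d{\sqrt{ne^\epsilon}}+\dfrac qn&\text{if }\epsilon>\ln d.\end{cases}\tag{4}$$

Privacy holds because, for every table and input, each message has probability $p$ or $pe^{-\epsilon}$. The performance guarantee is proved in Appendix A.

The first two lines of (4) are those of [1, Theorem 1]. The third has $q/n$ in place of $q\sqrt{\ln n}/n$. No relation between $n$ and $d$ is assumed.

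## 6. $\ell_1$ Mean Estimation

### 6.1. Method Description

This is Algorithm 2 of [1], with an integer parameter $k\ge1$ and a threshold $T$.

**Pre-defined information.** User $i$ receives independent uniform vectors $\mathbf s_{i1},\dots,\mathbf s_{ik}\in\{-1,1\}^d$.

**Local randomizer.** For each $j$, the user applies the piecewise mechanism with budget $\epsilon/k$ to $\langle\mathbf s_{ij},\mathbf x_i\rangle$, and obtains $Y_{ij}\in[-C,C]$.

**The aggregator.** For each user the server forms $\frac1k\sum_jZ_{ij}\mathbf s_{ij}$, and scales it down to $\ell_1$ norm $T$ if its norm is larger. The estimate $\hat\mu$ is the average of these $n$ vectors.

### 6.2. Theoretical Analysis

**Theorem 2.** *(Privacy guarantee) The protocol is $\epsilon$-LDP.*

*(Performance guarantee) With $T=1+Cd\ln(nd)/\sqrt k$ and $\rho$ as in (1),*
$$\mathbb E\|\hat\mu-\mu\|_1\lesssim C\left(\frac d{\sqrt{nk}}+\frac qn\min\left\{\rho\sqrt d,\ 1+\frac{d\ln(nd)}{\sqrt k}\right\}\right).\tag{5}$$

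Privacy follows by composition, and (5) is proved in Appendix B. With $\rho=1$ this is the bound of [1, Theorem 2]. Our threshold has the order $\max\{1,Cd\ln(nd)/\sqrt k\}$ used in the proof there; the statement in [1] omits the maximum with 1.

## 7. $\ell_2$ Mean Estimation

### 7.1. Method Description

This is the protocol of [1, Section 7.1], with an integer parameter $k\ge1$.

**Pre-defined information.** The vectors $\mathbf s_{i1},\dots,\mathbf s_{ik}$ are independent and uniform on the Euclidean unit sphere.

**Local randomizer.** Let $c_\epsilon=(e^{\epsilon/k}-1)/(e^{\epsilon/k}+1)$. The user draws independent signs $Y_{ij}\in\{-1,1\}$ with means $c_\epsilon\|\mathbf x_i\|_2\operatorname{sign}\langle\mathbf s_{ij},\mathbf x_i\rangle$.

**The aggregator.** The estimate is
$$\hat\mu=\frac{c_d}{c_\epsilon nk}\sum_{i,j}Z_{ij}\mathbf s_{ij},\qquad c_d=\frac1{\mathbb E|\langle\mathbf s_{11},\mathbf e_1\rangle|}=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}.$$
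We have $\sqrt d\le c_d\le\sqrt{\pi d/2}$, by Cauchy–Schwarz and by log-convexity of $\Gamma$, respectively.

### 7.2. Theoretical Analysis

**Theorem 3.** *(Privacy guarantee) The protocol is $\epsilon$-LDP.*

*(Performance guarantee) With $\rho$ as in (1),*
$$\mathbb E\|\hat\mu-\mu\|_2\lesssim\frac1{c_\epsilon}\left(\frac{c_d}{\sqrt{nk}}+\frac{\rho q}n\right).\tag{6}$$

Each value of $Y_{ij}$ has probability between $(1-c_\epsilon)/2$ and $(1+c_\epsilon)/2$. The ratio of these is $e^{\epsilon/k}$, which gives privacy. The bound (6) is proved in Appendix C.

With $\rho=1$ this is the bound of [1, Theorem 3]. The two mean estimation theorems of [1] do not distinguish fixed from adaptive corruption. The distinction is needed: Appendix D shows that (5) and (6) with $\rho=1$ are false under adaptive corruption.

## 8. Related Work

**Defense against manipulation attacks.** Cheu, Smith and Ullman [2] began the systematic study of these attacks, analyzed robust one-bit protocols, and distinguished corruption that depends on the public randomness from corruption that does not. Acharya, Sun and Zhang [3] analyzed random hashing under communication constraints. Our enumeration of corrupted sets with old and new labels is theirs. The protocols and target bounds studied here are from [1]. Later work on sparse vectors [6] obtains upper bounds for fixed and adaptive corruption that differ by a factor $\sqrt{\ln n}$. Sun, Imola and He [7] compare manipulation with selective dropout for other histogram protocols.

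**Symmetrization.** Creating independent signs by exchanging paired entries is a classical device, going back at least to Vapnik and Chervonenkis [8]. Kim, Balakrishnan and Wasserman [9, Section 6], building on Dümbgen [10], apply it to uniformly random permutations in the study of permutation tests. We claim neither this device nor Lemma 1. Our contribution is to apply the exchange to the two groups involved in a forged message, which removes the need for a large deviation analysis.

## 9. Conclusion

The effect of a fixed message change in RobustLDP, measured on a fixed set of symbols, is a sum of at most $d/k$ fair coins. This observation, a count of the attacks and one second moment prove the frequency estimation theorem for every privacy budget. The same lemma handles both mean estimators, with a logarithmic loss when corruption is adaptive.

## References

[1] P. Zhao, Z. Zhang, J. Dong, J. Wu, Z. Liu, S. Wang, and Y. Gao, "An attack-agnostic defense framework against manipulation attacks under local differential privacy," in *IEEE Symposium on Security and Privacy*, 2025.

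[2] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," in *IEEE Symposium on Security and Privacy*, pp. 883–900, 2021.

[3] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," in *International Conference on Machine Learning*, pp. 43–53, 2021. Section numbers refer to arXiv:2104.10740.

[4] N. Wang, X. Xiao, Y. Yang, J. Zhao, S. C. Hui, H. Shin, J. Shin, and G. Yu, "Collecting and analyzing multidimensional data with local differential privacy," in *IEEE International Conference on Data Engineering*, pp. 638–649, 2019.

[5] P. Massart, "Some applications of concentration inequalities to statistics," *Annales de la Faculté des Sciences de Toulouse*, vol. 9, no. 2, pp. 245–303, 2000.

[6] P. Zhao, Z. Zhang, S. Wang, S. Yue, B. Xin, T. Zheng, P. Zhang, and X. Cao, "Robust estimation of sparse numerical vectors under local differential privacy," arXiv:2607.27815, 2026.

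[7] H. Sun, J. Imola, and X. He, "Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks," arXiv:2611.24623, 2026.

[8] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, no. 2, pp. 264–280, 1971.

[9] I. Kim, S. Balakrishnan, and L. Wasserman, "Minimax optimality of permutation tests," *Annals of Statistics*, vol. 50, no. 1, 2022. arXiv:2003.13208.

[10] L. Dümbgen, "Symmetrization and decoupling of combinatorial random elements," *Statistics & Probability Letters*, vol. 39, no. 4, pp. 355–361, 1998.

## Appendix A. Proof of Theorem 1

Since $k\le2d$, padding at most doubles $d$, and there is none when $k=d$. We may therefore work with the padded size $d=km$.

The row reported by an honest user has $m$ symbols and contains $x_i$ with probability $p$. By symmetry it contains each other symbol with probability $(m-p)/(d-1)=a$. Thus $\mathbb E\,\mathbf r_i(Y_i)=a\mathbf 1+c\,\mathbf e_{x_i}$, and (2) gives $cn(\hat\mu-\mu)=H+\Delta$, where
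$$H=\sum_{i=1}^n\big(\mathbf r_i(Y_i)-\mathbb E\,\mathbf r_i(Y_i)\big),\qquad\Delta=\sum_{i\in\mathcal C}\big(\mathbf r_i(Z_i)-\mathbf r_i(Y_i)\big).$$

**The error by honest execution.** The users are independent, and the mean minimizes expected squared distance. With Cauchy–Schwarz this gives
$$(\mathbb E\|H\|_1)^2\le d\,\mathbb E\|H\|_2^2\le d\sum_{i=1}^n\mathbb E\|\mathbf r_i(Y_i)-\mathbf e_{x_i}\|_2^2=nd(m+1-2p).\tag{7}$$

**The error caused by manipulation.** Fix a set $I$ of $q$ users, labels $y_i,z_i\in[k]$ for $i\in I$, and a set $U\subseteq[d]$. These choices are deterministic, so
$$G(I,y,z,U)=\sum_{i\in I}\sum_{t=1}^m\Big[\mathbb I\big(A_i(z_i,t)\in U\big)-\mathbb I\big(A_i(y_i,t)\in U\big)\Big]$$
depends only on the tables. Each bracket lies in $\{-1,0,1\}$. Exchanging the cells $(y_i,t)$ and $(z_i,t)$ of $A_i$ preserves the law of the tables, negates the bracket $(i,t)$, and changes no other bracket. Hence $G$ is a $qm$-coin sum.

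There are $N=2^d\binom nqk^{2q}$ choices of $(I,y,z,U)$. Since $\ln k\le\ln n+k/n$ and $qk/n\le d$, we have $\ln N\le3(d+q\ln n)$.

The coordinates of $\Delta$ sum to zero. So in every outcome, whatever the attacker does, $\|\Delta\|_1=2G(\mathcal C,Y,Z,\{l:\Delta_l>0\})\le2\max G$. Lemma 1 and $q\le n$ give
$$\mathbb E\|\Delta\|_1\le2\sqrt{6qm(d+q\ln n)}\le5\sqrt{ndm}+5q\sqrt{m\ln n}.\tag{8}$$

**The choice of $k$.** From (7), (8) and $m+1-2p\le2m$,
$$\mathbb E\|\hat\mu-\mu\|_1\le\frac1c\left(\frac{7d}{\sqrt{nk}}+\frac{5q}n\sqrt{\frac{d\ln n}k}\right).\tag{9}$$
In all three regimes $2\le k\le2e^\epsilon$, so (3) gives $c\ge(1-e^{-\epsilon})/6\ge\min\{\epsilon,1\}/12$. Substituting $k=2$ or $k\ge e^\epsilon$ in (9) proves the first two lines of (4).

If $k=d$, then $m=1$, so $m+1-2p\le2de^{-\epsilon}$ and $\|\Delta\|_1\le2q$. With (7),
$$\mathbb E\|\hat\mu-\mu\|_1\le\frac1c\left(\frac{\sqrt2\,d}{\sqrt{ne^\epsilon}}+\frac{2q}n\right).$$
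As $\epsilon>\ln d\ge\ln2$, this proves the third line. ∎

## Appendix B. Proof of Theorem 2

Let $\hat\mu_c$ be the estimate computed from the honest messages. Put $h=C/\sqrt k$, $\mathbf w_i=\frac1k\sum_jY_{ij}\mathbf s_{ij}$ and $\xi_i=\mathbf w_i-\mathbf x_i$.

**The error by honest execution.** We have $\mathbb E[Y_{ij}\mathbf s_{ij}]=\mathbb E[\mathbf s_{ij}\mathbf s_{ij}^T]\mathbf x_i=\mathbf x_i$. Each coordinate $\xi_{il}$ therefore has mean zero and variance at most $h^2$, and
$$\mathbb E\Big\|\frac1n\sum_i\mathbf w_i-\mu\Big\|_1\le\frac{dh}{\sqrt n}.$$

If $\xi'_{il}$ is an independent copy, then $\xi_{il}-\xi'_{il}$ is a sum of $k$ independent symmetric terms bounded by $2C/k$, hence a $4h^2$-coin sum. Jensen's inequality and Lemma 1 give $\mathbb Ee^{\pm\xi_{il}/h}\le e^2$. Since $t_+\le he^{t/h}$, clipping moves $\mathbf w_i$ in $\ell_1$ by
$$(\|\mathbf w_i\|_1-T)_+\le\sum_l\big(|\xi_{il}|-h\ln(nd)\big)_+\le\frac h{nd}\sum_le^{|\xi_{il}|/h}.$$
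The expectation of the right side is at most $2e^2h/n$. Thus $\mathbb E\|\hat\mu_c-\mu\|_1\lesssim Cd/\sqrt{nk}$.

**The error caused by manipulation.** Clipping multiplies a vector by a scalar in $[0,1]$. Hence $\hat\mu-\hat\mu_c=\frac{2C}{nk}\sum_{i\in\mathcal C}\sum_j\theta_{ij}\mathbf s_{ij}$ for some $\theta_{ij}\in[-1,1]$. By convexity and duality,
$$\|\hat\mu-\hat\mu_c\|_1\le\frac{2C}{nk}\max_{I,\theta,\mathbf u}\sum_{i\in I}\sum_{j=1}^k\theta_{ij}\langle\mathbf u,\mathbf s_{ij}\rangle.$$
Here $\theta\in\{-1,1\}^{qk}$, $\mathbf u\in\{-1,1\}^d$, and $I$ ranges over the possible corrupted sets. There is one such set under fixed corruption and at most $n^q$ under adaptive corruption. In both cases there are at most $e^{qk\rho^2}$ pairs $(I,\theta)$.

Each sum in the maximum consists of $qkd$ independent fair signs. By Lemma 1,
$$\mathbb E\|\hat\mu-\hat\mu_c\|_1\le\frac{2C}{nk}\sqrt{2qkd(d+qk\rho^2)}\le3C\left(\frac d{\sqrt{nk}}+\frac{q\rho\sqrt d}n\right).$$
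Clipping also gives $\|\hat\mu-\hat\mu_c\|_1\le2qT/n$. Taking the smaller bound and using $C\ge1$ proves (5). ∎

## Appendix C. Proof of Theorem 3

Again let $\hat\mu_c$ be the estimate computed from the honest messages.

**The error by honest execution.** Rotational symmetry gives $\mathbb E[Y_{ij}\mathbf s_{ij}]=c_\epsilon\mathbf x_i/c_d$. The $Y_{ij}\mathbf s_{ij}$ are $nk$ independent unit vectors, so $\mathbb E\|\hat\mu_c-\mu\|_2\le c_d/(c_\epsilon\sqrt{nk})$.

**The error caused by manipulation.** We use the standard net argument. Let $\mathcal N$ be a maximal $1/2$-separated subset of the unit sphere. The open balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^d\le e^{2d}$. Every unit vector is within $1/2$ of $\mathcal N$, so $\|\mathbf w\|_2\le2\max_{\mathbf u\in\mathcal N}\langle\mathbf u,\mathbf w\rangle$ for all $\mathbf w$. Since $|Z_{ij}-Y_{ij}|\le2$,
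$$\|\hat\mu-\hat\mu_c\|_2\le\frac{4c_d}{c_\epsilon nk}\max_{I,\theta,\,\mathbf u\in\mathcal N}\sum_{i\in I}\sum_{j=1}^k\theta_{ij}\langle\mathbf u,\mathbf s_{ij}\rangle,$$
with $(I,\theta)$ as in Appendix B.

For fixed $\mathbf u$, choose an orthonormal basis with $\mathbf u=(\mathbf f_1+\dots+\mathbf f_d)/\sqrt d$. The sum splits into terms $\theta_{ij}\langle\mathbf f_l,\mathbf s_{ij}\rangle/\sqrt d$, whose squares add up to $qk/d$. Reflecting $\mathbf s_{ij}$ in the hyperplane orthogonal to $\mathbf f_l$ preserves its law and negates just the term $(i,j,l)$. The sum is thus a $(qk/d)$-coin sum. Lemma 1 and $c_d\lesssim\sqrt d$ give
$$\mathbb E\|\hat\mu-\hat\mu_c\|_2\le\frac{4c_d}{c_\epsilon nk}\sqrt{\frac{2qk}d\,(2d+qk\rho^2)}\lesssim\frac1{c_\epsilon}\left(\frac{c_d}{\sqrt{nk}}+\frac{\rho q}n\right).$$
This proves (6). ∎

## Appendix D. Adaptive Attacks on Mean Estimation

We show that (5) and (6) with $\rho=1$ fail under adaptive corruption. Fix $d$, and take $\epsilon=k=1$ and all $\mathbf x_i=0$. Let $B$ be a set with $\alpha=\mathrm P(\mathbf s_{i1}\in B)\in(0,1/2]$, and put $q=\lceil2\alpha n\rceil$.

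The attacker corrupts the users with $\mathbf s_{i1}\in B$, up to its budget, and sends the largest valid message for each. Almost surely the budget suffices for all large $n$. Honest messages have mean zero given $\mathbf s_{i1}$, so the strong law of large numbers gives the following limits as $n\to\infty$.

**$\ell_1$ mean estimation.** Take $B=\{\mathbf 1\}$. No clipping occurs, because $T\ge Cd$. Then $\|\hat\mu\|_1\to C\alpha d$, while the right side of (5) with $\rho=1$ tends to $2C\alpha\sqrt d$.

**$\ell_2$ mean estimation.** Take $B=\{\mathbf s:\langle\mathbf s,\mathbf e_1\rangle\ge1/2\}$. The first coordinate of $\hat\mu$ tends to a limit of at least $c_d\alpha/(2c_\epsilon)\ge\alpha\sqrt d/(2c_\epsilon)$, while the right side of (6) with $\rho=1$ tends to $2\alpha/c_\epsilon$.

Since $\mu=0$, Fatou's lemma shows in both cases that the ratio of the expected error to the proposed bound has lower limit at least $\sqrt d/4$. As $d$ is arbitrary, no absolute constant suffices. ∎
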